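\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\np}{\textbf{NP}}
\newcommand{\poly}{\textbf{P}}
\newcommand{\seg}{\textsc{seg-agony}}
\newcommand{\rtoc}{\textsc{ranks2change}}
\newcommand{\sat}{\textsc{3SAT}}
\newcommand{\arc}[1]{\xrightarrow{\,#1\,}}
\newcommand{\rmin}{r_{\mathit{min}}}
\newcommand{\rmax}{r_{\mathit{max}}}

\begin{document}

\title{A short hardness proof for rank segmentation in temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short hardness proof for rank segmentation}
\institute{}
\maketitle

\begin{abstract}
A hierarchy in a directed network is a ranking of the vertices in which the
rank should increase along every edge. If the edges carry time stamps, one may
let each vertex change its rank once. Tatti proved that it is then
\np-complete to decide whether all edges can be satisfied. We give a simpler
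proof. Our reduction from \sat{} has one cycle of length two or four for each
variable, clause, and occurrence of a literal. It has no auxiliary vertices,
and the ranks are written down directly from a satisfying assignment. Like the
original, it has linear size, uses three time stamps and unit weights, and
applies whenever at least eight ranks are allowed, including when there is no
limit. A variant with four time stamps covers every finite limit of at least
four ranks, recovering a result of Breitkopf, Froese, Herrmann, and Kunz. We
also derive the correctness of Tatti's method for finding optimal change
points, given the two ranks of each vertex, from one counting identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Who beats whom, or who writes to whom, often reflects an underlying order, and
this order may shift over time. A common way to recover it from a directed
graph is to give each vertex an integer rank and to charge for the edges along
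which the rank fails to increase. If the charge grows linearly with the size of
the failure, the total is called \emph{agony}~\cite{gupte}.

Tatti~\cite{tatti18} introduced a temporal version, \seg, in which every vertex
may switch its rank once, at a time of its own choosing. He proved two central
results about it. The first is that deciding whether zero agony can be reached
is \np-complete, so the optimum cannot be approximated unless $\poly = \np$
\cite[Proposition~2]{tatti18}. The second is that, once the two ranks of every
vertex are given, finding the best switching times reduces to a tractable
static problem \cite[Propositions~4 and~5]{tatti18}.

Our main contribution is a simpler proof of the first result. Most of the work
in the original proof goes into two tasks: forcing certain vertices to switch
at a prescribed time, which takes nine auxiliary vertices per clause, and
showing by a case analysis that a derived graph is acyclic. We remove both
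tasks. Each of our vertices stands for a literal, so no switching time has to
be forced. Moreover, at the first and the last time stamp each vertex is a
source or a sink. A vertex that spends its switch there can jump to an extreme
rank and satisfy all its edges at once, so the ranks can be given explicitly.

The proof keeps the parameters of the original: three time stamps, unit
weights, and any number $k \geq 8$ of ranks, or no limit. It relies only on the
\np-completeness of \sat~\cite{karp}. We add two supplements, on which it does
not depend: a variant with four time stamps for every finite $k \geq 4$, and a
condensed proof of Tatti's second result.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:hard} presents the
reduction, and Section~\ref{sec:rtoc} deals with the switching times. We
discuss earlier work in Section~\ref{sec:related} and close with
Section~\ref{sec:concl}. All proofs are given in full in the Appendix.

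\section{Preliminaries and problem definition}\label{sec:prel}

We follow the notation of~\cite{tatti18}. A \emph{temporal graph} $G = (V, E)$
has edges $e = (u, v, w, t)$, with a tail $u$, a head $v$, a weight $w > 0$,
and a time stamp $t$ from a finite ordered set $T$. We write $u \arc{t} v$ for
the edge $(u, v, 1, t)$.

A \emph{rank assignment} gives each vertex $v$ a non-negative integer $r(v; t)$
at each time $t \in T$. Its \emph{score} is
\[
  q(r, G) = \sum_{(u, v, w, t) \in E} w \times \max(0, r(u; t) - r(v; t) + 1).
\]
An edge is \emph{forward} if $r(u; t) < r(v; t)$. Thus the score is $0$ exactly
when all edges are forward.

\begin{definition}
A rank assignment $r$ is a \emph{rank segmentation} if every vertex $v$ has two
ranks $r_1(v)$, $r_2(v)$ and a \emph{change point}
$\tau(v) \in T \cup \{\infty\}$ such that $r(v; t) = r_1(v)$ for $t < \tau(v)$
and $r(v; t) = r_2(v)$ for $t \geq \tau(v)$.
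\end{definition}

\begin{problem}[\seg]
Given $G$ and $k$, minimize $q(r, G)$ over the rank segmentations whose ranks
are all smaller than $k$. The value $k = \infty$ is allowed.
\end{problem}

\begin{problem}[\rtoc]
Given $G$, $r_1$, and $r_2$, choose the change points so that the resulting
rank segmentation has the smallest score.
\end{problem}

\section{Proving hardness of seg-agony}\label{sec:hard}

The main theorem reads as follows.

\begin{proposition}\label{prop:main}
Let $k \geq 8$ be an integer, or let $k = \infty$. It is \np-complete to decide
whether a temporal graph has a rank segmentation with score $0$ and ranks
smaller than $k$. This holds even for three time stamps and unit weights.
\end{proposition}

In particular, the problem is hard when $k$ is part of the input. An algorithm
with a multiplicative guarantee has to return score $0$ whenever this is the
optimum. Hence no such algorithm for \seg{} runs in polynomial time, unless
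$\poly = \np$.

\subsection{Reducing from 3SAT}

Take an instance of \sat, and repeat literals inside the clauses so that every
clause consists of exactly four \emph{occurrences} of literals. Create a vertex
for each of the two literals $x, \bar{x}$ of each variable, and a vertex for
each occurrence. The time stamps are $0, 1, 2$, and the edges are those of the
cycles
\begin{align}
  & x \arc{1} \bar{x} \arc{2} x
    && \text{for each variable } x, \tag{V} \\
  & o_1 \arc{1} o_2 \arc{2} o_3 \arc{1} o_4 \arc{2} o_1
    && \text{for each clause } (o_1, o_2, o_3, o_4), \tag{C} \\
  & \bar{\ell} \arc{1} o \arc{0} \bar{\ell}
    && \text{for each occurrence } o \text{ of a literal } \ell. \tag{O}
\end{align}

Ranks cannot increase all the way around a cycle, so each cycle needs a vertex
that changes its rank between the two time stamps of that cycle. Read a change
between times $1$ and $2$ as \emph{true}, and a change between times $0$ and
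$1$ as \emph{false}. Then (V) asks for a true literal of each variable, (C)
asks for a true occurrence in each clause, and (O) prevents an occurrence and
its negation from both being true. Appendix~\ref{app:main} gives the proof.

\begin{example}
Consider the single clause $x \lor \bar{y} \lor z$, padded to
$(x, \bar{y}, z, z)$, and set all variables to false. The proof produces the
following ranks.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccccc}
\toprule
 & $x, y, z$ & $\bar{x}, \bar{y}, \bar{z}$ & $o_1$ & $o_2$ & $o_3$ & $o_4$ \\
\midrule
$t = 0$ & 7 & 2 & 0 & 6 & 0 & 0 \\
$t = 1$ & 1 & 2 & 5 & 6 & 3 & 4 \\
$t = 2$ & 1 & 0 & 5 & 0 & 3 & 4 \\
\bottomrule
\end{tabular}
\end{center}
\end{example}

For $n$ variables and $m$ clauses the graph has $2n + 4m$ vertices and
$2n + 12m$ edges. The graph in~\cite{tatti18} has $2n + 12m$ vertices and
$3n + 30m$ edges.

\subsection{Using fewer ranks}

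If $k$ is finite, a path on $k$ vertices has only one ranking with score $0$,
and it can be used to confine the ranks of the other vertices. The cycles above
can then be replaced by short paths; see Appendix~\ref{app:four}. Hardness for
$k = 4$ is due to Breitkopf et al.~\cite{breitkopf}.

\begin{proposition}\label{prop:four}
For every integer $k \geq 4$, the decision problem of
Proposition~\ref{prop:main} is \np-complete, even for four time stamps and unit
weights.
\end{proposition}

\section{Solving ranks2change}\label{sec:rtoc}

We first recall the construction of~\cite{tatti18}. Given $G$, $r_1$, and
$r_2$, let $\rmin(v)$ and $\rmax(v)$ be the smaller and the larger of $r_1(v)$
and $r_2(v)$. For an edge $e = (u, v, w, t)$ and $x, y \in \{0, 1\}$, let
$p_{xy}(e)$ be the contribution of $e$ to the score when $x$ selects the rank
of $u$ and $y$ selects the rank of $v$. Here $0$ selects $\rmin$ and $1$
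selects $\rmax$.

The static graph $H = (W, A)$ has vertices $\alpha$ and $\omega$, and a vertex
$v_t$ whenever $v$ meets an edge at time $t$. Its edges are tuples
$(u, v, c, b)$, and the \emph{cost} of a ranking $s : W \to \mathbb{Z}$ is
\[
  \sum_{(u, v, c, b) \in A} c \times \max(0, s(u) - s(v) + b),
  \quad\text{where } \infty \times 0 = 0.
\]
For non-negative weights $c$, this cost can be minimized in polynomial
time~\cite{tatti15}. There are three groups of edges.
\begin{enumerate}
\item[(\emph{i})] The edges $(\alpha, \omega, \infty, 1)$ and
$(\omega, \alpha, \infty, -1)$, and for each $v_t$ the edges
$(\alpha, v_t, \infty, 0)$ and $(v_t, \omega, \infty, 0)$.
\item[(\emph{ii})] For consecutive copies $v_t$, $v_{t'}$ of $v$ with $t < t'$,
the edge $(v_t, v_{t'}, \infty, 0)$ if $r_1(v) \leq r_2(v)$, and the edge
$(v_{t'}, v_t, \infty, 0)$ otherwise.
\item[(\emph{iii})] For each $e = (u, v, w, t) \in E$, the edges
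$(\omega, v_t, c_1, 0)$, $(u_t, \alpha, c_2, 0)$, and $(u_t, v_t, c_3, 0)$,
where, omitting the argument $e$,
\[
  c_1 = p_{00} - p_{01}, \quad
  c_2 = p_{11} - p_{01}, \quad
  c_3 = p_{10} - p_{00} - p_{11} + p_{01}.
\]
\end{enumerate}

\begin{proposition}\label{prop:rtoc}
All weights in $H$ are non-negative. If $s$ is a ranking of $H$ with the
smallest cost, then the values
\[
  r_s(v; t) = \rmin(v) + (\rmax(v) - \rmin(v))(s(v_t) - s(\alpha)),
  \qquad v_t \in W,
\]
are the ranks of an optimal solution to \rtoc.
\end{proposition}

The penalty of an edge counts the integers that lie between the ranks of its
endpoints. In Appendix~\ref{app:rtoc} we obtain both claims by expanding this
count.

\section{Related work}\label{sec:related}

Agony is due to Gupte et al.~\cite{gupte}. Weights and the limit $k$ were added
by Tatti~\cite{tatti15}, who later defined the temporal problems~\cite{tatti18}.
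The latter paper also treats a variant that charges for the total fluctuation
of the ranks. That variant translates directly into the static problem, and we
do not revisit it.

Our reduction is closest to the one in~\cite{tatti18}, and it keeps three ideas
from there: a change point encodes a truth value, two opposite edges tie an
occurrence to its variable, and a clause is a cycle with alternating time
stamps. In~\cite{tatti18} this cycle has six vertices. Three of them are
auxiliary, and each of these needs two more vertices to fix its change point.
What we add is a cycle made of occurrences only, and an arrangement of the
edges that leaves only sources and sinks at times $0$ and $2$. Viewing
satisfiability as a choice of non-conflicting occurrences goes back to Karp's
reduction to the clique problem~\cite{karp}.

Breitkopf et al.~\cite{breitkopf} classified \seg{} by the number of ranks, and
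observed that the reduction of~\cite{tatti18} needs $k \geq 8$. They showed
that the problem is polynomial for $k = 2$, and \np-hard but fixed-parameter
tractable in the score for $k = 3$. For $k = 4$ it is \np-hard already for
score $0$ and a constant number of time stamps (their Theorem~6). Confining
ranks with anchor vertices, as we do for Proposition~\ref{prop:four}, is a
device that appears in their proof for $k = 3$. We have not examined the proof
of their Theorem~6, and we claim no novelty for Proposition~\ref{prop:four}.
Hardness for a fixed $k$ does not by itself settle the case $k = \infty$, where
anchors no longer confine the ranks. The proof of Proposition~\ref{prop:main}
has no anchors and covers both settings.

The statement of Proposition~\ref{prop:rtoc} and the graph $H$ are from
\cite{tatti18}; we only shorten the verification. Representing a function of
two bits by weighted edges~\cite{kz} and splitting an integer label into
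thresholds~\cite{hochbaum,ishikawa} are standard in energy minimization with
graph cuts.

\section{Concluding remarks}\label{sec:concl}

We showed that three families of short cycles are enough to make \seg{} hard
with three time stamps and at least eight ranks. With four time stamps and a
finite $k$, the same argument reaches $k = 4$. By~\cite{breitkopf}, score $0$
can be tested in polynomial time for $k \leq 3$. Hence, unless $\poly = \np$,
Propositions~\ref{prop:main} and~\ref{prop:four} together cover every $k$ for
which this test is hard.

\begin{thebibliography}{8}

\bibitem{breitkopf}
Breitkopf, T.-L., Froese, V., Herrmann, A., Kunz, P.: Parameterized complexity
of temporal agony. arXiv:2608.20077 (2026)

\bibitem{gupte}
Gupte, M., Shankar, P., Li, J., Muthukrishnan, S., Iftode, L.: Finding
hierarchy in directed online social networks. In: WWW, pp. 557--566 (2011)

\bibitem{hochbaum}
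Hochbaum, D.S.: An efficient algorithm for image segmentation, Markov random
fields and related problems. J. ACM 48(4), 686--701 (2001)

\bibitem{ishikawa}
Ishikawa, H.: Exact optimization for Markov random fields with convex priors.
IEEE Trans. Pattern Anal. Mach. Intell. 25(10), 1333--1336 (2003)

\bibitem{karp}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of
Computer Computations, pp. 85--103 (1972)

\bibitem{kz}
Kolmogorov, V., Zabih, R.: What energy functions can be minimized via graph
cuts? IEEE Trans. Pattern Anal. Mach. Intell. 26(2), 147--159 (2004)

\bibitem{tatti15}
Tatti, N.: Hierarchies in directed networks. In: ICDM, pp. 991--996 (2015)

\bibitem{tatti18}
Tatti, N.: Dynamic hierarchies in temporal directed networks. In: ECML PKDD
(2018). Version with proofs: arXiv:1902.01873

\end{thebibliography}

\appendix
\section{Proofs of the propositions}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

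\begin{proof}
A segmentation uses at most $2|V|$ distinct ranks. Renumbering them
$0, 1, \ldots$ in order raises no rank and keeps forward edges forward, so the
problem is in \np. For hardness, consider the graph formed by the cycles (V),
(C), and (O).

\emph{Step 1 (from score $0$ to a satisfying assignment):}
Let $r$ be a segmentation with score $0$ and any number of ranks. Call $v$
\emph{late} if it changes its rank after time $1$. A late vertex has
$r(v; 0) = r(v; 1)$, and any other vertex has $r(v; 1) = r(v; 2)$. Since
$r(\cdot\,; 1)$ cannot increase strictly around a cycle, (V), (C), and (O)
give, respectively:
\begin{enumerate}
\item[(a)] for each variable $x$, at least one of $x$ and $\bar{x}$ is late;
\item[(b)] each clause has a late occurrence;
\item[(c)] if an occurrence of $\ell$ is late, then $\bar{\ell}$ is not.
\end{enumerate}
Using (a), pick a late literal of each variable and make it true. By (b), each
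clause has a late occurrence of some literal $\ell$. By (c), we did not pick
$\bar{\ell}$, so $\ell$ is true.

\emph{Step 2 (from a satisfying assignment to score $0$):}
Give each vertex the truth value of its literal. Every cycle (V) or (C) has a
true vertex; choose one and \emph{mark} its edge at time $2$. Without the
marked edge the cycle is a directed path. Number its vertices in order, with
$1, 2$ for (V) and $3, 4, 5, 6$ for (C), and let $\rho(v)$ be the number of
$v$. Literals get smaller numbers than occurrences, so $\rho$ increases along
all edges except the marked edges and the edges at time $0$.

Set $r(v; t) = \rho(v)$, with one exception per vertex: a true vertex is
\emph{moved} at time $2$, and a false vertex is moved at time $0$. Its rank at
that time is $0$ if it then has an outgoing edge, and $7$ otherwise. This is a
rank segmentation with ranks $0, \ldots, 7$.

The edges at time $2$ form a matching, and the edges at time $0$ lead from
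occurrences to literals. So at these times no vertex is both a head and a tail:
a moved tail has rank $0$, and a moved head has rank $7$. Consequently, an edge
is forward if one of its endpoints is moved at its time stamp. This covers the
marked edges, which have a true endpoint, and the edges
$o \arc{0} \bar{\ell}$, which have a false endpoint. Every edge that is not
covered is ranked by $\rho$, and is forward as well.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:four}}\label{app:four}

\begin{proof}
Membership in \np{} was shown above. This time, pad the clauses to exactly
three occurrences. Use the literals, the occurrences, and anchors
$a_0, \ldots, a_{k-1}$ as vertices. Add the edges
\[
  a_0 \arc{1} a_1 \arc{1} \cdots \arc{1} a_{k-1}, \qquad
  a_0 \arc{1} \ell \arc{1} a_2, \qquad
  a_0 \arc{1} o \arc{1} a_3
\]
for all literals $\ell$ and occurrences $o$. In place of (V), (C), and (O), use
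\[
  x \arc{2} \bar{x}, \qquad
  o_1 \arc{2} o_2 \arc{3} o_3, \qquad
  o \arc{0} \bar{\ell}.
\]

\emph{Step 1 (from score $0$ to a satisfying assignment):}
At time $1$, the anchor $a_i$ has rank $i$, so literals have rank $1$ and
occurrences have rank $1$ or $2$. Thus $r(\cdot\,; 1)$ is not strictly
increasing along any of the last three paths. A late vertex has this rank also
at time $0$, and any other vertex has it at times $2$ and $3$. This gives
(a)--(c), and the formula is satisfiable as before.

\emph{Step 2 (from a satisfying assignment to score $0$):}
Start with constant ranks: $i$ for $a_i$, and $1$ for each literal. Rank a
clause $(o_1, o_2, o_3)$ by $(1, 1, 2)$ if $o_1$ is true, and by $(1, 2, 2)$
otherwise. All edges at time $1$ are forward.

At time $0$, move the false occurrences to rank $0$ and the false literals to
rank $3$. This makes all edges at time $0$ forward. One edge per variable and
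one per clause is still not forward, and each has a true endpoint. Pick such an
endpoint, taking $o_1$ if it is true. From the time stamp of the edge onwards,
move this endpoint to $0$ if it is the tail, and to $3$ if it is the head. The
edge becomes forward, and the moved vertex has no other edge at that time or
later. No vertex is moved twice, so we have a rank segmentation with score $0$.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rtoc}}\label{app:rtoc}

\begin{proof}
The penalty of $e = (u, v, w, t)$ is $w$ times the number of integers $i$ with
$r(v; t) \leq i \leq r(u; t)$. Writing $[\cdot]$ for the indicator of a
condition, we get
\[
\begin{split}
  p_{xy}(e) = w \sum_{i \in \mathbb{Z}}
  & \bigl([i \leq \rmin(u)] + x\,[\rmin(u) < i \leq \rmax(u)]\bigr) \\
  & \times \bigl([i \geq \rmax(v)] + (1 - y)[\rmin(v) \leq i < \rmax(v)]\bigr).
\end{split}
\]
Only the integers with $\rmin(v) \leq i \leq \rmax(u)$ contribute. Multiplying
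out gives
\[
  p_{xy}(e) = d_0 + d_1 (1 - y) + d_2\, x + d_3\, x(1 - y),
\]
where each $d_j$ is $w$ times a count, and so is non-negative. Substituting
$(x, y) = (0,1)$, $(0,0)$, $(1,1)$, $(1,0)$ in turn shows that
$d_0 = p_{01}(e)$ and $d_j = c_j$ for $j = 1, 2, 3$. This proves the first
claim.

Shift $s$ so that $s(\alpha) = 0$. By (\emph{i}) and (\emph{ii}), the cost of
$s$ is finite exactly when $s(\omega) = 1$ and, for each $v$, the values
$s(v_t)$ form a $0/1$ sequence that is non-decreasing if $r_1(v) \leq r_2(v)$
and non-increasing otherwise. The resulting sequences $r_s(v; t)$ are exactly
those that consist of a run of $r_1(v)$ followed by a run of $r_2(v)$, where
either run may be empty. These are the candidate solutions of \rtoc, restricted
to the pairs $(v, t)$ that affect the score.

For such an $s$, put $x = s(u_t)$ and $y = s(v_t)$. The last three terms of the
expansion are then the costs of the three edges that (\emph{iii}) creates for
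$e$. Hence $q(r_s, G)$ equals the cost of $s$ plus the constant
$\sum_{e \in E} p_{01}(e)$, which proves the second claim.
\qed
\end{proof}

\end{document}
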